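\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\def\E{\mathbb{E}}
\def\Reals{\mathbb{R}}
\def\sX{\mathsf{X}}
\def\Hc{\mathcal{H}}
\def\Ac{\mathcal{A}}
\def\la{\langle}
\def\ra{\rangle}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\ub{\mathbf{u}}
\def\wb{\mathbf{w}}
\def\gb{\mathbf{g}}
\def\ob{\mathbf{o}}
\def\txb{\tilde{\mathbf{x}}}
\def\deq{\triangleq}
\allowdisplaybreaks

\begin{document}

\title{The Price of Agreement: Minimax Regret for Nonseparable Objectives
with Gaussian Signals on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
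Each agent in a network controls one block of a joint decision, and the network pays a
time-varying convex loss that need not separate across the agents. We determine the minimax
regret of this problem, up to universal constants, for every static undirected network,
connected or not, and every assignment of sensors to agents. A sensor reports one partial
gradient of the current loss, as a function, shifted by independent Gaussian noise. Messages
are unrestricted, the losses are chosen obliviously, and the worst case is taken over action
sets of a given radius and noise covariances of a given trace. The minimax regret is of order
$LD\sqrt{k^*T}$. Here $L$ is the Lipschitz constant, $D$ is the radius, $T$ is the horizon,
and $k^*$ is an explicit effective delay, computed from the total sensor precision in the
balls of the graph. For a fixed network and fixed sensors, the only possible rates are
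$\sqrt T$, $T^{3/4}$ and $T$ for Lipschitz losses, and $\sqrt T$, $T^{2/3}$ and $T$ for smooth
losses. If all $n$ agents observe the whole gradient with noise of size $L$, then
decentralization costs a factor $O((\log n)^{1/4})$ on every connected graph with unit delays.
For Lipschitz losses and $T\ge n$, the path attains this factor, while the square grid loses
only a constant. The last two upper bounds also hold for independent, identically distributed
convex samples of the loss with mean-square Lipschitz constant at most $L^2$.
\end{abstract}

\section{Introduction}

Sensor arrays, power grids and fleets of vehicles take joint decisions whose parts are held by
different agents. The cost of a decision changes over time, no agent measures it exactly, and
news crosses the network at a finite speed. A basic question is how much such a system must
lose against the best centralized decision.

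Two versions of this question have been studied. In the first, the cost is a sum of local
costs and every agent proposes a complete decision vector. Nearly matching upper and lower
bounds in terms of the spectral gap are known for this version~\cite{Wan}. In the second, the
cost is nonseparable, each agent supplies only its own block, and the regret is charged to the
vector assembled from these blocks. This criterion has its roots in team
theory~\cite{Radner} and was introduced in~\cite{RKW}. Lee, Nedi\'c and Raginsky~\cite{LNR}
obtained regret $O(\sqrt T)$ for smooth losses on connected networks, with each agent
evaluating its own partial derivative. Later work allowed stochastic gradients~\cite{LNR17},
privacy requirements~\cite{Cheng} and coupled constraints~\cite{Pan}. These results are upper
bounds for particular algorithms, with constants that grow with the size and the mixing time
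of the network.

The protocol of~\cite{LNR} lets the agents receive arbitrary signals about the loss, and the
role of the network depends on what the signals are. If all agents see the loss exactly, they
can run identical copies of a centralized algorithm and never communicate. Suppose instead
that they see independent noisy copies of it. Each agent can still compute, on its own, a
complete decision vector with regret $O(\sqrt T)$. However, blocks taken from different good
vectors need not form a good vector. The agents must also agree, and this paper determines
what agreement costs.

We allow any agent to observe any partial gradient, as a function, with additive Gaussian
noise of any precision. The network is static and undirected, messages are unrestricted, and
the environment is oblivious. In this model our results are the following.
(1)~We give one formula for the minimax regret, in the worst case over action sets and noise
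covariances. It holds up to universal constants for every graph, sensor assignment, smoothness
level and horizon (Theorem~\ref{thm:main}).
(2)~The formula sorts all networks and sensor assignments into three classes according to the
growth of the regret in $T$ (Corollary~\ref{cor:tri}). In the middle class every agent can
learn the loss, and yet the team cannot achieve $O(\sqrt T)$.
(3)~When all agents see the whole gradient with the same noise level, at most $L$, the
topology enters only through a sum of reciprocal ball sizes (Corollary~\ref{cor:uniform}). On
a connected graph with unit delays this sum is at most $\ln n$, whatever the diameter and the
spectral gap.
Our lower bound applies in particular to methods that evaluate each signal at a single point,
such as those of~\cite{LNR} on undirected graphs. Our algorithm needs more than theirs do,
since it stores and relays the signals as functions.

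The closest work on agreement under noise is that of Ahn et al.~\cite{Ahn}. They show that two
independent $\varepsilon$-accurate runs of a stochastic first-order method on a fixed objective
can be kept at squared distance of order $1/(T\varepsilon^2)$, and in general no closer.
Balancing $\varepsilon$ against this quantity, or against its square root, suggests the rates
$T^{2/3}$ and $T^{3/4}$ that we prove for isolated agents. Their setting has no network and no
changing losses, and their nonsmooth lower bound concerns methods that stay in the span of
past gradients. Replicable online learning~\cite{Ahmadi} requires two runs to coincide exactly,
and \cite{Bubeck} studies coordination without communication in a bandit problem. The
effective number of neighbors of~\cite{Vogels} replaces the spectral gap in the analysis of
one algorithm, decentralized stochastic gradient descent. If partial gradients are observed at
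the joint action actually played, no communication is needed~\cite{Ghai}; our signals do not
depend on the actions. That smoothness reduces the cost of delay is known for stochastic
objectives~\cite{Agarwal}.

Section~\ref{sec:problem} gives the model and the main theorem. Section~\ref{sec:basic} proves
a basic regret bound, which Section~\ref{sec:upper} applies to our algorithm.
Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:examples} works out
the consequences for sensor networks and treats non-Gaussian noise.
Section~\ref{sec:conclusion} lists what remains open.

{\bf Notation:} We write $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is
Euclidean, and $\Pi_{\sX}$ is the projection onto $\sX$. A superscript selects a block of a
vector, and $\nabla_b$ is the gradient with respect to block $b$. The Lipschitz constant of $F$
on $\sX$ is $\Lip(F)$. We write $a\asymp a'$ if the ratio lies between two positive universal
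constants. We use the conventions $1/0=\infty$, $1/\infty=0$ and $\infty-\infty=0$.

\section{Problem formulation}\label{sec:problem}

In round $t\in[T]$, agent $i\in[n]$ chooses $\xb^i(t)$ from a compact convex set
$\sX_i\subset\Reals^{d_i}$. The network action is $\xb(t)=(\xb^1(t),\ldots,\xb^n(t))$, a point
of $\sX=\sX_1\times\cdots\times\sX_n$, and its cost is $f_t(\xb(t))$.

\begin{assumption}\label{as:loss}
Every point of $\sX$ has norm at most $D$. The sequence $f_1,\ldots,f_T$ is fixed before play.
Each $f_t$ is convex and differentiable, and on $\sX$ its gradient has norm at most $L$ and is
$G$-Lipschitz. Here $L,D\in(0,\infty)$ and $G\in(0,\infty]$.
\end{assumption}

We call the losses \emph{smooth} when $G<\infty$ and \emph{Lipschitz} when $G=\infty$. The
sensors are described by a matrix of \emph{precisions} $p_{jb}\in[0,\infty]$, $j,b\in[n]$.

\begin{assumption}\label{as:signal}
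At the end of round $t$, agent $j$ receives, for each block $b$ with $p_{jb}>0$, the map
\[
\gb_{jb,t}(\xb)=\nabla_b f_t(\xb)+p_{jb}^{-1/2}\,\xi_{jb,t},\qquad \xb\in\sX .
\]
The vectors $\xi_{jb,t}\sim N(0,\Sigma_b)$ are independent, and
$\operatorname{tr}\Sigma_b\le1$.
\end{assumption}

The local gradient signals of~\cite{LNR} are values of these maps when $p_{bb}=\infty$ and
$p_{jb}=0$ for $j\ne b$. If only the linear part of the loss is unknown, as for
$\frac12\|A\xb-\mathbf q_t\|^2$ with a known $A$, then each signal amounts to a single vector.

The agents communicate over an undirected graph whose links have positive integer delays. Let
$\rho(i,j)$ be the shortest-path distance, which is $\infty$ between different components, and
let
\[
B_i(r)\deq\{j:\rho(i,j)<r\},\qquad r\ge1 .
\]
Messages are unrestricted. Thus a \emph{policy} makes $\xb^i(t)$ a measurable function of a
random seed, which may be shared, and of the signals $\gb_{jb,s}$ with $s<t$ and
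$j\in B_i(t-s)$. The agents observe nothing else, not even the incurred cost. They know all
problem data except the losses. The regret and the minimax regret are
\[
R(T)\deq\E\sum_{t=1}^T f_t(\xb(t))-\min_{\wb\in\sX}\sum_{t=1}^T f_t(\wb),\qquad
R^*(T)\deq\sup_{(\sX_b,\Sigma_b)_b}\ \inf_{\text{policy}}\ \sup_{f_1,\ldots,f_T}R(T).
\]
The suprema are subject to Assumptions~\ref{as:loss} and~\ref{as:signal}. The graph, the
precisions and $L,D,G$ are held fixed.

We now define the quantity that governs $R^*(T)$. Put
\[
v_{ib}(r)\deq\Big(\sum_{j\in B_i(r)}p_{jb}\Big)^{-1},\qquad
\bar v_b\deq\Big(\sum_{j=1}^n p_{jb}\Big)^{-1},\qquad
e_{ib}(r)\deq v_{ib}(r)-\bar v_b .
\]
The number $v_{ib}(r)$ is the variance with which agent $i$ can estimate block $b$ of a
gradient that is $r$ rounds old. The number $e_{ib}(r)$ is its excess over the variance
available to a central observer. For $k\in[T]$ let
\begin{equation}\label{eq:tau}
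\tau=\tau(k)\deq\min\Big\{T,\ \max\Big\{k,\ \Big\lfloor\frac{L\sqrt{kT}}{GD}\Big\rfloor\Big\}\Big\},
\qquad
W_b\deq\sum_{r=k}^{\tau-1}e_{bb}(r),\qquad
V_b\deq\max_{i}\sum_{r=\tau}^{T-1}e_{ib}(r).
\end{equation}
Write $\bar v$, $W$ and $V$ for the sums of $\bar v_b$, $W_b$ and $V_b$ over $b$. We call $k$
\emph{admissible} if
\begin{equation}\label{eq:adm}
\tau\bar v+W+V\le L^2k\tau .
\end{equation}
The \emph{effective delay} $k^*$ is the least admissible $k$, or $T$ if there is none.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss} and~\ref{as:signal}, for every undirected graph with link
delays, every precision matrix, and all $L,D,G,T$,
\[
10^{-4}\,LD\sqrt{k^*T}\ \le\ R^*(T)\ \le\ 12\,LD\sqrt{k^*T}.
\]
\end{theorem}

The team therefore does as well as a single learner whose feedback is exact but $k^*$ rounds
late. In the algorithm below, an agent waits $k$ rounds before using data about its own block,
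and about $\tau$ rounds before using data about the other blocks. Condition~\eqref{eq:adm} says
that the noise left after these waits is tolerable.

\section{The basic regret bound}\label{sec:basic}

As in~\cite{LNR}, each agent will keep a complete decision vector and contribute one block to
the network action. The basic bound there adds up the distances from all $n$ vectors to a
centralized one. We instead give each block of the network action the same \emph{conditional
law} as the corresponding block of one reference vector.

\begin{theorem}\label{thm:splice}
Let Assumption~\ref{as:loss} hold. Suppose that for each $t$ there are a random point
$\txb(t)\in\sX$ and a $\sigma$-field $\Hc_t$ such that, for every $i$, the blocks $\xb^i(t)$ and
$\txb^i(t)$ have the same conditional law given $\Hc_t$. Let $\tilde R(T)$ be the regret of the
sequence $\txb(t)$, and let $\omega_t^2=\E\|\txb(t)-\E[\txb(t)\mid\Hc_t]\|^2$. Then
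\[
R(T)\le\tilde R(T)+\sum_{t=1}^T\min\Big\{L\omega_t,\ \frac G2\omega_t^2\Big\},
\]
where the second entry of the minimum is omitted if $G=\infty$.
\end{theorem}

\begin{proof}
Let $\bar\xb=\E[\txb(t)\mid\Hc_t]\in\sX$. Conditional means and squared norms can be computed
block by block. Hence $\E[\xb(t)\mid\Hc_t]=\bar\xb$ and $\E\|\xb(t)-\bar\xb\|^2=\omega_t^2$.
Lipschitz continuity gives $\E f_t(\xb(t))\le\E f_t(\bar\xb)+L\omega_t$. Since
$\E\la\nabla f_t(\bar\xb),\xb(t)-\bar\xb\ra=0$, smoothness gives
$\E f_t(\xb(t))\le\E f_t(\bar\xb)+G\omega_t^2/2$. Finally,
$\E f_t(\bar\xb)\le\E f_t(\txb(t))$ by Jensen's inequality.
\end{proof}

The number of agents does not appear in this bound. To control $\tilde R(T)$ we use the
be-the-leader inequality~\cite{KV} in its standard strongly convex form.

\begin{lemma}\label{lem:leader}
Let $\varphi_0$ be $\mu$-strongly convex, let $\varphi_1,\ldots,\varphi_M$ be convex, and let
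$\ub_m$ minimize $\varphi_0+\cdots+\varphi_m$ over $\sX$. Then for all $\wb\in\sX$,
\[
\sum_{m=0}^M\varphi_m(\ub_m)+\frac\mu2\sum_{m=1}^M\|\ub_m-\ub_{m-1}\|^2
\le\sum_{m=0}^M\varphi_m(\wb).
\]
\end{lemma}

\begin{proof}
Put $\Lambda_m=\varphi_0+\cdots+\varphi_m$. Strong convexity of $\Lambda_{m-1}$ gives
$\Lambda_m(\ub_m)\ge\varphi_m(\ub_m)+\Lambda_{m-1}(\ub_{m-1})+\frac\mu2\|\ub_m-\ub_{m-1}\|^2$.
Sum over $m$ and use $\Lambda_M(\ub_M)\le\Lambda_M(\wb)$.
\end{proof}

We also use a standard stability fact. If two $\mu$-strongly convex functions differ by an
$a$-Lipschitz function, then their minimizers over $\sX$ are at most $a/\mu$ apart.

\section{\textbf{EDA} and its regret bound}\label{sec:upper}

We call our algorithm \textbf{EDA} (Equalized Dual Averaging). Agents with better information
add noise to it, so that Theorem~\ref{thm:splice} applies.

\subsection{\textbf{EDA}}

Fix an admissible $k$, let $\tau=\tau(k)$, and put
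\[
\eta\deq\frac{D}{L\sqrt{kT}},\qquad
K\deq LD\sqrt{kT}=\eta L^2kT=\frac{D^2}{\eta},\qquad
U_b\deq\sum_{r=k}^{\tau-1}v_{bb}(r),\qquad U\deq\sum_bU_b .
\]
From \eqref{eq:tau} and \eqref{eq:adm} we have
\begin{equation}\label{eq:facts}
U+V\le L^2k\tau,\qquad V+T\bar v\le L^2kT,\qquad
\text{and}\quad G\eta\tau\le1\ \text{ whenever }\tau>k .
\end{equation}
Divide $[T]$ into consecutive epochs $I_1,\ldots,I_M$ of length $\tau$, the last one possibly
shorter. Then $M\le2T/\tau$.

Let $\hat\gb_{ib}(s,t)$ be the average of the maps $\gb_{jb,s}$ over $j\in B_i(t-s)$, with
weights proportional to $p_{jb}$. If the ball contains an exact sensor, use that sensor alone.
This map equals $\nabla_bf_s$ plus a vector $\varepsilon_{ib}(s,t)$ with law
$N(0,v_{ib}(t-s)\Sigma_b)$. By admissibility, all the variances used below are finite. In round
$t\in I_m$, agent $i$ takes two steps.

\emph{Anchor step.} For each $b$, the agent sums $\hat\gb_{ib}(s,t)$ over $s\le(m-2)\tau$. It
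adds a fresh centered Gaussian vector with covariance
\[
\Big(V_b-\sum_{s\le(m-2)\tau}e_{ib}(t-s)\Big)\Sigma_b .
\]
The coefficient is nonnegative, because these lags $t-s$ lie in $[\tau,T-1]$. The resulting
field is the gradient of $\sum_{s\le(m-2)\tau}f_s+\la\zb_i,\cdot\ra$ for a random vector
$\zb_i$, so the agent knows this function on $\sX$ up to a constant. It computes
$\yb_i=Y_m(\zb_i)$, where
\[
Y_m(\zb)\deq\argmin_{\xb\in\sX}\Big\{\sum_{s\le(m-2)\tau}f_s(\xb)+\la\zb,\xb\ra
+\frac4\eta\|\xb\|^2\Big\}.
\]

\emph{Correction step.} Let $J_t=\{s\in I_m:s\le t-k\}$. The corresponding lags lie in
$[k,\tau-1]$. The agent evaluates $\sum_{s\in J_t}\hat\gb_{ii}(s,t)$ at $\yb_i$ and adds a fresh
centered Gaussian vector with covariance $(U_i-\sum_{s\in J_t}v_{ii}(t-s))\Sigma_i$. Call the
result $\mathbf q_i$. The agent plays the dual averaging step~\cite{Nesterov}
\[
\xb^i(t)=\Pi_{\sX_i}\big(\yb_i^i-\alpha_t\mathbf q_i\big),\qquad
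\frac1{\alpha_t}\deq\frac1\eta+\frac{t-(m-1)\tau}{\eta\tau}.
\]
If $\tau=k$, then $J_t$ is empty and $U=0$, so the agent plays its block of $\yb_i$.

\subsection{The reference sequence}

For $t\in I_m$ define
\[
\Phi_t(\zb,\zb')\deq\Pi_{\sX}\Big(Y_m(\zb)-\alpha_t\Big[\sum_{s\in J_t}\nabla f_s(Y_m(\zb))
+\zb'\Big]\Big).
\]
Let $\bar\varepsilon^b(s)$ be the error of the precision-weighted average of all the sensors of
block $b$ in round $s$. It is zero if $\bar v_b=0$. Put
$\bar\varepsilon_m=\sum_{s\le(m-2)\tau}\bar\varepsilon(s)$. Let $\zeta$ and $\zeta'$ have blocks
$\zeta^b\sim N(0,V_b\Sigma_b)$ and $\zeta'^{\,b}\sim N(0,U_b\Sigma_b)$, independent of each other
and of everything else. Our reference point is
\[
\txb(t)\deq\Phi_t(\bar\varepsilon_m+\zeta,\ \zeta').
\]

\begin{lemma}\label{lem:equal}
The hypothesis of Theorem~\ref{thm:splice} holds with $\Hc_t=\sigma(\bar\varepsilon_m)$, and
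$\omega_t^2\le2\eta^2L^2k\tau$.
\end{lemma}

\begin{proof}
The covariance between $\varepsilon_{ib}(s,t)$ and $\bar\varepsilon^b(s)$ is $\bar v_b\Sigma_b$,
which is also the covariance of $\bar\varepsilon^b(s)$. Their difference is therefore
independent of $\bar\varepsilon^b(s)$ and has law $N(0,e_{ib}(t-s)\Sigma_b)$. Distinct rounds and
distinct blocks are independent. With the added noise, $\zb_i-\bar\varepsilon_m$ is thus
independent of $\bar\varepsilon_m$ and distributed as $\zeta$.

The noise in $\mathbf q_i$ comes from rounds in $I_m$ and from fresh randomness. It is
independent of $(\bar\varepsilon_m,\zb_i)$ and distributed as $\zeta'^{\,i}$. Since $\Pi_\sX$ acts
block by block, the first claim follows.

The map $Y_m$ is $\eta/8$-Lipschitz. The map
$\yb\mapsto\yb-\alpha_t\sum_{s\in J_t}\nabla f_s(\yb)$ is $2$-Lipschitz on $\sX$, because either
$J_t$ is empty or $G\eta\tau\le1$. Hence, by \eqref{eq:facts},
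\[
\omega_t^2\le\E\|\txb(t)-\Phi_t(\bar\varepsilon_m,0)\|^2
\le\eta^2\,\E\big(\tfrac14\|\zeta\|+\|\zeta'\|\big)^2\le2\eta^2(V+U)\le2\eta^2L^2k\tau.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ref}
The reference sequence satisfies $\tilde R(T)\le10K$.
\end{lemma}

\begin{proof}
The losses are fixed, so $\tilde R(T)$ depends only on the law of each $\txb(t)$. As
in~\cite{KV}, we may choose any convenient coupling across rounds. Use one $\zeta'$ for all
rounds. Take independent vectors $\chi^b\sim N(0,\Sigma_b)$, independent of $\zeta'$, and
replace $\bar\varepsilon_m+\zeta$ by the vector $\zb(m)$ with blocks
\[
\zb^b(m)=\big(V_b+\bar v_b\min\{(m-2)_+\tau,T\}\big)^{1/2}\chi^b .
\]
Set $\yb(m)=Y_m(\zb(m))$ for $m\le M+2$, with $f_s=0$ for $s>T$. Note that $\yb(1)=\yb(2)$. Let
$Q=\sum_{m=1}^M\|\yb(m+2)-\yb(m+1)\|^2$.

\emph{Across epochs.} Apply Lemma~\ref{lem:leader} to
\[
\varphi_0=\la\zb(2),\cdot\ra+\frac4\eta\|\cdot\|^2,\qquad
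\varphi_m=\sum_{t\in I_m}f_t+\la\zb(m+2)-\zb(m+1),\cdot\ra .
\]
The leaders are $\ub_m=\yb(m+2)$. In block $b$, the coefficients of the added linear terms are
nonnegative multiples of $\chi^b$, and they sum to $\zb^b(M+2)$. Let $D_b$ be the largest norm
of a point of $\sX_b$, so that $\sum_bD_b^2\le D^2$. The linear terms then contribute at most
$\sum_b2D_b\|\zb^b(M+2)\|\le2D\|\zb(M+2)\|$. By \eqref{eq:facts}, this has expectation at most
$2D\sqrt{V+T\bar v}\le2K$. The quadratic term contributes at most $4D^2/\eta=4K$. So for every
$\wb\in\sX$,
\begin{equation}\label{eq:outer}
\E\sum_{m=1}^M\sum_{t\in I_m}\big[f_t(\yb(m+2))-f_t(\wb)\big]\le6K-\frac4\eta\,\E Q .
\end{equation}

\emph{Within an epoch.} Fix $m$ and write $\yb=\yb(m)$. For $t\in I_m$ let
\[
h_t(\xb)=\la\nabla f_t(\yb),\xb-\yb\ra+\frac{\|\xb-\yb\|^2}{2\eta\tau}.
\]
We have $f_t(\txb(t))\le f_t(\yb)+h_t(\txb(t))$. Indeed, $G\le1/(\eta\tau)$ if $\tau>k$, and
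$\txb(t)=\yb$ if $\tau=k$.

Apply Lemma~\ref{lem:leader} to the initial function
$\la\zeta',\xb-\yb\ra+\|\xb-\yb\|^2/(2\eta)$, which is at least $-\eta\|\zeta'\|^2/2$, followed
by the functions $h_t$, $t\in I_m$. The leader after round $t$ is
\[
\ub_t=\Pi_\sX\Big(\yb-\alpha_t\Big[\sum_{s\in I_m,\,s\le t}\nabla f_s(\yb)+\zeta'\Big]\Big).
\]
Take $\yb(m+2)$ as the comparator. The pair $(\yb,\yb(m+2))$ is independent of $\zeta'$, so
$\E\la\zeta',\yb(m+2)-\yb\ra=0$. Using the convexity of $f_t$, we obtain
\[
\E\sum_{t\in I_m}\big[f_t(\yb)+h_t(\ub_t)\big]
\le\E\sum_{t\in I_m}f_t(\yb(m+2))+\frac1\eta\E\|\yb(m+2)-\yb\|^2+\frac{\eta U}{2}.
\]
The sums that define $\txb(t)$ and $\ub_t$ differ in at most $k$ gradients, so
$\|\txb(t)-\ub_t\|\le\eta Lk$. Moreover $\|\txb(t)-\yb\|\le\eta(L\tau+\|\zeta'\|)$, which gives
$\E\|\nabla h_t(\txb(t))\|\le2L+\sqrt U/\tau\le3L$. By the convexity of $h_t$,
\[
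\E[h_t(\txb(t))-h_t(\ub_t)]\le3\eta L^2k .
\]
Now sum over the epochs. We have $\sum_m\|\yb(m+2)-\yb(m)\|^2\le4Q$ and $M\eta U/2\le K$.
Therefore
\[
\E\sum_{m=1}^M\sum_{t\in I_m}\big[f_t(\txb(t))-f_t(\yb(m+2))\big]\le4K+\frac4\eta\,\E Q .
\]
Adding \eqref{eq:outer} completes the proof.
\end{proof}

\subsection{Full regret analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:loss} and~\ref{as:signal} hold, and let $k$ be admissible. Then
\textbf{EDA} achieves $R(T)\le12LD\sqrt{kT}$.
\end{theorem}

\begin{proof}
If $\tau=k$, Lemma~\ref{lem:equal} gives $L\omega_t\le2\eta L^2k$. If $\tau>k$, it gives
$G\omega_t^2/2\le G\eta^2L^2k\tau\le\eta L^2k$. In both cases the sum in
Theorem~\ref{thm:splice} is at most $2K$. Now use Lemma~\ref{lem:ref}.
\end{proof}

Every policy has regret at most $2LDT$, which covers the case in which no $k$ is admissible.
This proves the upper bound in Theorem~\ref{thm:main}. Note that \textbf{EDA} uses only private
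randomness.

\section{The lower bound}\label{sec:lower}

The usual lower bound for delayed feedback repeats a random loss over an interval in which the
learner sees nothing~\cite{WO}. Our agents may see something at every lag, and they could use
it to predict the loss and earn negative regret. We therefore repeat losses on many time scales
at once. We then show that an agent who predicts the loss must disagree with a distant agent.

\subsection{A multiscale environment}

Fix $N\le T$ and numbers $c(1)\ge\cdots\ge c(N)>0$ with sum $C$. Put $a_q=2^{-q}\sqrt{c(1)}$,
where $q$ runs from $0$ to the first index with $a_q^2\le c(N)$. Let
\[
N_q\deq|\{r\le N:c(r)\ge a_q^2\}|\in[N].
\]
For each $q$, divide $[T]$ into consecutive intervals of length $N_q$, the last one possibly
shorter. Give each interval an independent variable that is uniform on $[-1,1]$. Let $u_q(t)$
be the variable of the level-$q$ interval that contains $t$, and set
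\[
\theta_t\deq\sum_qa_qu_q(t).
\]

\begin{lemma}\label{lem:prior}
We have $|\theta_t|\le2\sqrt{c(1)}$, $\ \E\theta_t^2\le c(1)/2$, and
$\E\big|\sum_{t=1}^T\theta_t\big|\ge\sqrt{TC/72}$.
\end{lemma}

\begin{proof}
The first two bounds are geometric sums. Let $S=\sum_t\theta_t$. At each level, the intervals
of full length cover at least $T/2$ rounds. For each $r\le N$, some $a_q^2$ lies in
$[c(r)/4,c(r)]$. Hence
\[
\E S^2\ge\frac T6\sum_qa_q^2N_q=\frac T6\sum_{r\le N}\ \sum_{q:\,a_q^2\le c(r)}a_q^2
\ge\frac{TC}{24}.
\]
A sum of independent centered uniform variables satisfies $\E S^4\le3(\E S^2)^2$. By H\"older's
inequality, $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge(\E S^2/3)^{1/2}$.
\end{proof}

\subsection{Prediction forces disagreement}

In a \emph{$b$-game}, at most three agents, including $b$, have scalar actions in $[-D/2,D/2]$.
All other actions are fixed at $0$. We take $\Sigma_b=1$ and
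\[
f_t(\xb)=\theta_tx^b+\psi(\xb),
\]
where $\psi$ is deterministic. The signal $\gb_{lb,s}$ is then equivalent to the number
$o_{l,s}=\theta_s+p_{lb}^{-1/2}\xi_{lb,s}$. The signals about other blocks are independent of
these numbers and of $\theta$, so we count them as part of the seed. For $\delta>0$, let $h$ be
the Huber function~\cite{Huber}:
\[
h(x)\deq\frac{\min\{|x|,\delta\}^2}{2\delta}+(|x|-\delta)_+ .
\]

\begin{lemma}\label{lem:agree}
Consider any policy in a $b$-game. Let $i$ satisfy $v_{ib}(r)>0$ for $r<N$, and put
$\ell^2=\sum_{r<N}c(r)^2/v_{ib}(r)$. Then the following hold for every $t$.
\begin{itemize}
\item[(a)] $|\E\,\theta_tx^i(t)|\le\ell D/2$.
\item[(b)] If $\rho(i,j)\ge2N-1$ and $H=\E\,h(x^i(t)-x^j(t))$, then
\[
|\E\,\theta_tx^i(t)|\le\big(4\sqrt{c(1)}+3\ell\big)H+10\,\ell\sqrt{\delta H}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ub=(u_q)_q$ with $u_q=u_q(t)$. Let $\ob$ list the observations $o_{l,t-r}$ with
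$1\le r<\min\{N,t\}$, $l\in B_i(r)$ and $p_{lb}>0$. All of them have finite precision.
Condition on the seed, on the uniform variables outside $\ub$, and on the noise variables that
do not occur in $\ob$. It suffices to prove both bounds under this conditioning, since the
bound in (b) is concave in $H$.

An interval that contains $t$ contains no round $s\le t-N$. Hence $x\deq x^i(t)$ is now a
function of $\ob$ alone. Given $\ub$, the vector $\ob$ is Gaussian, with a mean that is affine
in $\ub$ and a fixed nonsingular covariance.

We integrate by parts against the prior, as in the van Trees inequality~\cite{GL}. For every
smooth function $\nu$,
\begin{equation}\label{eq:stein}
\E[\theta_t\,\nu(\ub)]=\E[\Ac\nu(\ub)],\qquad
\Ac\deq\sum_qa_q\frac{1-u_q^2}{2}\frac{\partial}{\partial u_q}.
\end{equation}
If $t$ and $t-r$ share a level-$q$ interval, then $N_q>r$, and so $a_q^2\le c(r)$. Summing a
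geometric series gives $0\le\Ac\theta_{t-r}\le c(r)$. Applying $\Ac$ to the log-density of $\ob$
gives the score
\[
Z=\sum_{r,l}(\Ac\theta_{t-r})\,p_{lb}^{1/2}\,\xi_{lb,t-r},\qquad
\E[Z\mid\ub]=0,\qquad\E[Z^2\mid\ub]\le\ell^2 .
\]
For (a), take $\nu(\ub)=\E[x\mid\ub]$. Then $|\Ac\nu|=|\E[xZ\mid\ub]|\le\ell D/2$.

For (b), note that $B_i(r)$ and $B_j(r)$ are disjoint for $r<N$. So agent $j$ sees no entry of
$\ob$, and $y\deq x^j(t)$ is a function of $\ub$ alone. The choice $\nu=\E[x\mid\ub]$ would now
require the variance of $x$, which a Lipschitz penalty does not control well enough. We use a
winsorized mean instead. Given $\ub$, let $(x',Z')$ and $(x'',Z'')$ be independent copies of
$(x,Z)$. Let $\Psi$ be the projection of $x$ onto the interval
\[
[\min\{x',x''\}-2\delta,\ \max\{x',x''\}+2\delta],
\]
and put $\nu(\ub)=\E[\Psi\mid\ub]$. Write $\E_\ub$ for expectation given $\ub$, and let
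$H_\ub=\E_\ub h(x-y)$. By the definition of $h$,
\[
\E_\ub(|x-y|-\delta)_+\le H_\ub,\qquad
\E_\ub\min\{|x-y|,\delta\}^2\le2\delta H_\ub,\qquad
\E_\ub|x-y|\le H_\ub+\sqrt{2\delta H_\ub}.
\]
Since $|x-\Psi|\le(|x-x'|-2\delta)_+\le(|x-y|-\delta)_++(|x'-y|-\delta)_+$, we get
\begin{equation}\label{eq:bias}
|\E_\ub x-\nu(\ub)|\le2H_\ub .
\end{equation}

Let $x_{\rm med}$ be the median of $x,x',x''$. At least two of these three points are at
distance $|x_{\rm med}-y|$ or more from $y$. So $(x_{\rm med}-y)^2$ is at most the sum of the
three pairwise products of their distances from $y$. By independence,
\[
\E_\ub(x_{\rm med}-y)^2\le3(\E_\ub|x-y|)^2 .
\]
The point $\Psi$ lies between $x_{\rm med}$ and $x$, within $2\delta$ of $x_{\rm med}$. Therefore
$|\Psi-y|\le|x_{\rm med}-y|+2\min\{|x-y|,\delta\}$. Differentiating the joint density of the
three copies gives $\Ac\nu=\E_\ub[\Psi\,(Z+Z'+Z'')]$. The scores are centered, so we may replace
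$\Psi$ by $\Psi-y$ in this formula. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:slope}
|\Ac\nu|\le\sqrt3\,\ell\Big[\sqrt3\big(H_\ub+\sqrt{2\delta H_\ub}\big)+2\sqrt{2\delta H_\ub}\Big]
\le3\ell H_\ub+10\,\ell\sqrt{\delta H_\ub}.
\end{equation}
Combine \eqref{eq:stein}--\eqref{eq:slope} with $|\theta_t|\le2\sqrt{c(1)}$, and average over
$\ub$ using Jensen's inequality.
\end{proof}

The lemma places no restriction on the policy. In particular, shared randomness and nonlinear
rounding rules do not avoid the tradeoff.

\subsection{Full lower bound}

We first treat the case in which a single block uses up the budget in \eqref{eq:adm}.

\begin{lemma}\label{lem:block}
Let $k\in[T]$, and suppose that $\tau\bar v_b+W_b+V_b\ge L^2k\tau$ for some $b$. Then there is a
$b$-game, with all its losses satisfying Assumption~\ref{as:loss}, in which every policy has
expected regret at least $K/5000$, where $K=LD\sqrt{kT}$.
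\end{lemma}

\begin{proof}
At least one of the three terms is $L^2k\tau/3$ or more. Choose an agent $i$ and integers $k_0$
and $\tau_0$ according to the first case that applies.
\begin{itemize}
\item[(A)] If $\bar v_b\ge L^2k/3$, take $i=b$, $k_0=k$ and $\tau_0=T$.
\item[(B)] If $W_b\ge L^2k\tau/3$, take $i=b$, $k_0=k$ and $\tau_0=\tau$.
\item[(C)] If $V_b\ge L^2k\tau/3$, take an $i$ that attains $V_b$, and $k_0=\tau_0=\tau$. In this
case $\tau<T$.
\end{itemize}
Let $w(r)=v_{ib}(\max\{r,k_0\})$, which is nonincreasing in $r$. In case (A) let $N=T$. In cases
(B) and (C), let $r_0$ be the largest $r\le T-1$ with $e_{ib}(r)>0$, and let
$N=\lceil r_0/2\rceil$. Then $r_0\ge k_0$ and $\sum_{r\le r_0}w(r)\ge L^2k\tau/3$. Also, the ball
$B_i(r_0)$ misses some agent $j$, and $\rho(i,j)\ge r_0\ge2N-1$.

In all three cases, $N\ge k_0/2$, the function $w$ is positive on $[N]$, and
$\sum_{r\le N}w(r)\ge L^2k\tau_0/6$. The last inequality survives if $w$ is truncated at
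$L^2k\tau_0$. Let $\epsilon=150^{-2}$ and set
\[
c(r)=\beta\min\{w(r),L^2k\tau_0\},\qquad r\le N,
\]
with $\beta$ chosen so that $C=\epsilon L^2k$. Then $\beta\le6\epsilon/\tau_0$. The sequence $c$
is constant on its first $\min\{k_0,N\}\ge k_0/2$ entries, and $c(r)\le\beta v_{ib}(r)$. Hence
\begin{equation}\label{eq:cl}
c(1)\le\frac{2\epsilon L^2k}{k_0},\qquad
\ell^2\le\beta C\le\frac{6\epsilon^2L^2k}{\tau_0}.
\end{equation}
The function $\psi$ will vanish whenever the active agents take equal actions. By
Lemma~\ref{lem:prior}, the best fixed action then has expected total cost at most
$-\frac D2\sqrt{TC/72}\le-\sqrt\epsilon K/17$. It remains to bound the cost of the team from
below.

Suppose first that $\tau_0=T$. Then $i=b$, and we take $\psi=0$. By Lemma~\ref{lem:agree}(a) and
\eqref{eq:cl}, the expected total cost of the team is at least $-T\ell D/2\ge-2\epsilon K$.

Suppose now that $\tau_0<T$. Then we are in case (B) or (C), and $\tau_0=\tau$. Take
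\[
\psi(\xb)=\lambda h(x^b-x^i)+\lambda h(x^i-x^j),\qquad
\lambda=\frac L4,\qquad\delta=\frac{2D\tau}{\sqrt{kT}} .
\]
By \eqref{eq:cl}, we have $|\theta_t|\le\lambda$ and $4\sqrt{c(1)}+3\ell\le\lambda/2$. The
gradient of $f_t$ has norm at most $(1+2\sqrt2)\lambda\le L$, and its Lipschitz constant is at
most $4\lambda/\delta=L/\delta$. Since $\tau<T$, definition \eqref{eq:tau} gives
$\tau\ge L\sqrt{kT}/(2GD)$, and so $L/\delta\le G$. Thus Assumption~\ref{as:loss} holds.

Split the loss as
\[
f_t(\xb)=\big[\theta_tx^i+\lambda h(x^i-x^j)\big]+\big[\theta_t(x^b-x^i)+\lambda h(x^b-x^i)\big].
\]
By Lemma~\ref{lem:agree}(b), the first bracket has expectation at least
\[
\frac\lambda2H-10\,\ell\sqrt{\delta H}\ \ge\ -\frac{50\,\ell^2\delta}{\lambda}\ \ge\
-\frac{2400\,\epsilon^2K}{T}.
\]
The second bracket vanishes if $i=b$. If $i\ne b$, then $k_0=\tau$. Since
$|\theta_t|\le\lambda$, the bracket is at least $-\theta_t^2\delta/(2\lambda)$. By
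Lemma~\ref{lem:prior} and \eqref{eq:cl}, its expectation is at least $-4\epsilon K/T$.

In every case, the expected regret is at least
$(\sqrt\epsilon/17-4\epsilon-2400\epsilon^2)K\ge K/5000$.
\end{proof}

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:problem}, if $k\in[T]$ is not admissible, then
$R^*(T)\ge LD\sqrt{kT}/5000$.
\end{theorem}

\begin{proof}
There is a probability vector $(\mu_b)$ such that $\tau\bar v_b+W_b+V_b\ge\mu_bL^2k\tau$ for all
$b$. Indeed, take $\mu_b$ proportional to the left-hand side, or take a point mass if one
left-hand side is infinite. Replacing $(L,D)$ by $(\sqrt{\mu_b}L,\sqrt{\mu_b}D)$ leaves $\tau$,
$W_b$ and $V_b$ unchanged. So for each $b$ with $\mu_b>0$, Lemma~\ref{lem:block} gives a $b$-game
with these scaled parameters and with regret at least $\mu_bLD\sqrt{kT}/5000$.

We play these games together, independently and on disjoint coordinates. Each agent acts in
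$\Reals^n$, and its $b$th coordinate is its action in the $b$-game. This coordinate is fixed at
$0$ if $\mu_b=0$. Let $\Sigma_b$ be the projection onto the $b$th coordinate axis, and let the
loss be the sum of the losses of the games. Since $\sum_b\mu_b=1$,
Assumptions~\ref{as:loss} and~\ref{as:signal} hold with parameters $L,D,G$.

Up to a known function, a signal about block $b$ is exactly the observation of the $b$-game. The
signals about other blocks are independent of that game and serve only as a seed for it. The
regrets of the games add. So every policy has regret at least $LD\sqrt{kT}/5000$ on average over
the random losses, and hence on some fixed sequence of losses.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. If $k^*\ge2$, then $k^*-1\ge k^*/2$ is not
admissible, and Theorem~\ref{thm:lower} gives the lower bound. If $k^*=1$, take
$f_t=\pm Lx^1$ with independent fair signs, $x^1\in[-D,D]$, and all other actions fixed at $0$.
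The moment bound in the proof of Lemma~\ref{lem:prior} gives $R^*(T)\ge LD\sqrt{T/3}$.

\section{Consequences for sensor networks}\label{sec:examples}

The three corollaries below concern $R^*(T)$ in the model of Section~\ref{sec:problem}.

\subsection{The possible rates}

Call a connected component \emph{informed} if, for every block $b$, it contains an agent $j$
with $p_{jb}>0$. Call it \emph{exact} if, for every $b$, it contains one with $p_{jb}=\infty$.

\begin{corollary}\label{cor:tri}
Fix the graph, the precisions and $L,D,G$, and let $T\to\infty$.
\begin{itemize}
\item[(a)] If some component is not informed, then $R^*(T)=\Theta(T)$.
\item[(b)] If the graph is connected and informed, or if every component is exact, then
$R^*(T)=\Theta(\sqrt T)$.
\item[(c)] In all other cases, $R^*(T)=\Theta(T^{3/4})$ if $G=\infty$, and
$R^*(T)=\Theta(T^{2/3})$ if $G<\infty$.
\end{itemize}
\end{corollary}

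\begin{proof}
In case (a), either $\bar v=\infty$, or $V=\infty$ whenever $\tau<T$. Since $\tau=T$ forces
$k=\Omega(T)$, we get $k^*=\Theta(T)$.

Suppose that all components are informed. Then each $e_{ib}(r)$ is finite and constant once $r$
exceeds every finite distance. These limiting constants all vanish exactly in case (b), and then
$k^*=O(1)$. In case (c), we have $V=\Omega(T-\tau)$ for all $k$, and $W+V=O(T)$ for all $k$ above
a constant. So admissibility requires $k\tau=\Omega(T)$, and it holds once $k$ and $k\tau/T$
exceed suitable constants. If $G=\infty$, then $\tau=k$ and $k^*=\Theta(T^{1/2})$. If $G<\infty$,
then $\tau=\Theta(\sqrt{kT})$ and $k^*=\Theta(T^{1/3})$.
\end{proof}

\subsection{Dependence on the topology}

Suppose first that every agent observes the whole gradient with total noise variance at most
$\sigma^2$.

\begin{corollary}\label{cor:uniform}
Let $p_{jb}=n/\sigma^2$ for all $j$ and $b$, with $0<\sigma\le L$, and define
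\[
\Gamma\deq\max_i\sum_{r=1}^{T-1}\Big(\frac1{|B_i(r)|}-\frac1n\Big).
\]
Then, with the second entry of the minimum omitted if $G=\infty$,
\[
R^*(T)\asymp LD\sqrt T+\min\Big\{D\sqrt{L\sigma T}\;\Gamma^{1/4},\
\big(GD^4\sigma^2\Gamma T\big)^{1/3}\Big\}.
\]
\end{corollary}

\begin{proof}
Here $\tau\bar v+W\le\sigma^2\tau$ and $\sigma^2(\Gamma-\tau)\le V\le\sigma^2\Gamma$. So
admissibility implies $k\tau\ge\sigma^2\Gamma/(2L^2)$. Conversely, $k$ is admissible if $k\ge2$
and $k\tau\ge2\sigma^2\Gamma/L^2$. Since $\Gamma\le T$, this holds whenever $k\ge2$ and $\tau=T$.
Solving for $k$ with \eqref{eq:tau} gives
\[
k^*\asymp1+\min\Big\{\frac{\sigma\sqrt\Gamma}{L},\
\Big(\frac{GD\sigma^2\Gamma}{L^3\sqrt T}\Big)^{2/3}\Big\}.\qedhere
\]
\end{proof}

On a connected graph with unit delays, $|B_i(r)|\ge\min\{r,n\}$, and so $\Gamma\le\ln n$. The
table shows three cases, with $\sigma=L$, $G=\infty$, unit delays and $T\ge n\ge2$.
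\[
\begin{array}{l|c|c}
\text{graph} & \Gamma & R^*(T)\\ \hline
\text{square grid} & O(1) & \asymp LD\sqrt T\\
\text{path} & \asymp\log n & \asymp LD\sqrt T\,(\log n)^{1/4}\\
\text{no links} & \asymp T & \asymp LD\,T^{3/4}
\end{array}
\]
The square grid thus matches a central observer up to a constant factor, although its diameter
and its inverse spectral gap both grow polynomially in $n$.

For the sensor assignment of~\cite{LNR,LNR17}, the same formula selects the diameter instead.

\begin{corollary}\label{cor:own}
Let $p_{jb}=0$ for $j\ne b$, and let $\sum_b1/p_{bb}=\sigma^2\le L^2T$. If the graph has diameter
$\Delta$ with $1\le\Delta<T$, then
\[
R^*(T)\asymp(L+\sigma)D\sqrt T+\min\big\{GD^2\Delta,\ LD\sqrt{\Delta T}\big\}.
\]
\end{corollary}

\begin{proof}
Here $\bar v=\sigma^2$ and $W=0$. Also $V=0$ if $\tau>\Delta$, and $V=\infty$ otherwise. So $k$ is
admissible exactly when $k\ge\sigma^2/L^2$ and $\max\{k,L\sqrt{kT}/(GD)\}\ge\Delta+1$.
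\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses blocks of dimension $n$. On a cycle with an even number
of agents and unit delays, scalar actions in a common interval are enough, as in~\cite{LNR}.
Take the sensors of Corollary~\ref{cor:uniform}, or those of Corollary~\ref{cor:own} with equal
precisions. We may then take $\mu_b=1/n$ and place the $b$-game on $b$ and its antipode. Keeping
$n/2$ games on disjoint pairs loses only a factor of two.
\end{remark}

\subsection{Non-Gaussian samples}

When all agents sample the loss in the same way, the noise need not be Gaussian or additive. The
agents can equalize their laws by discarding samples. Let $\kappa(r)=\min_i|B_i(r)|$, and let
$\Gamma'$ be the sum of $1/\kappa(r)$ over all $r<T$ with $\kappa(r)<n$.

\begin{theorem}\label{thm:samples}
Let Assumption~\ref{as:loss} hold. In place of Assumption~\ref{as:signal}, let agent $j$ receive
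a random convex function $F_{j,t}$ with $\E F_{j,t}=f_t$ and $\E\Lip(F_{j,t})^2\le L^2$. Suppose
that these functions are independent, with a law that depends only on $t$. Then some policy
achieves
\[
R(T)=O\Big(LD\sqrt T+\min\big\{LD\sqrt T\,(\Gamma')^{1/4},\ (GD^4L^2\Gamma'T)^{1/3}\big\}\Big)
\]
with a universal constant. The second entry of the minimum is omitted if $G=\infty$.
\end{theorem}

\begin{proof}
Agent $i$ lists all agents in order of their distance from $i$. For each $s<t$, it averages
$F_{j,s}$ over the first $\kappa(t-s)$ agents $j$ on its list. Let $Z_i(t)$ be the sum of these
averages. The agent computes the minimizer $\yb_i(t)$ of $Z_i(t)+\|\cdot\|^2/(2\eta)$ over $\sX$
and plays its $i$th block.

Let $\Hc_t$ be generated by the samples of the rounds $s<t$ with $\kappa(t-s)=n$. Given $\Hc_t$,
all the points $\yb_i(t)$ have the same law. So Theorem~\ref{thm:splice} applies with
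$\txb(t)=\yb_1(t)$. The Efron--Stein inequality~\cite{BLM} states that a function $Y$ of
independent variables satisfies $\E\|Y-\E Y\|^2\le\frac12\sum_l\E\|Y-Y^{(l)}\|^2$, where $Y^{(l)}$
is obtained by resampling the $l$th variable. Replacing a sample $F$ of lag $r$ by $F'$ moves
$\yb_1(t)$ by at most $\eta(\Lip(F)+\Lip(F'))/\kappa(r)$. Applying the inequality conditionally on
$\Hc_t$ gives $\omega_t^2\le2\eta^2L^2\Gamma'$.

To bound $\tilde R(T)$, let $\Lambda(Z)=\min_\sX\{Z+\|\cdot\|^2/(2\eta)\}$, which is concave in
$Z$. For each round $s\le t$, permute the first $\kappa(t+1-s)$ samples on the list of agent~$1$.
Such permutations preserve the law of $Z_1(t)+F_{1,t}$, and its average over all of them is
$Z_1(t+1)$. By concavity, and then by strong convexity,
\[
\E\Lambda(Z_1(t+1))\ge\E\Lambda(Z_1(t)+F_{1,t})
\ge\E\Lambda(Z_1(t))+\E f_t(\yb_1(t))-\frac{\eta L^2}{2}.
\]
We have $\Lambda(0)\ge0$, and $\E\Lambda(Z_1(T+1))\le\sum_tf_t(\wb)+D^2/(2\eta)$ for every
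$\wb\in\sX$. Summing over $t$ and applying Theorem~\ref{thm:splice} gives
\[
R(T)\le\frac{D^2}{2\eta}+\frac{\eta L^2T}{2}
+T\min\big\{\eta L^2\sqrt{2\Gamma'},\ G\eta^2L^2\Gamma'\big\}.
\]
Optimizing over $\eta$ completes the proof.
\end{proof}

On a connected graph with unit delays, $\Gamma'\le1+\ln n$. For the three graphs in the table,
$\Gamma'=O(1+\Gamma)$, so the upper bounds listed there hold for every sample law covered by
Theorem~\ref{thm:samples}.

\section{Conclusion}\label{sec:conclusion}

We determined the minimax regret of a team with a nonseparable objective, up to universal
constants, for every static undirected network and every assignment of Gaussian
partial-gradient sensors. The upper bound comes from giving the agents' estimates a common
conditional law. The lower bound comes from an inequality showing that any prediction from
private signals is paid for in disagreement.

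The characterization assumes an oblivious environment, unrestricted messages and function-valued
signals, and it takes the worst case over action sets and noise covariances. We have not
determined whether the same rates can always be attained with one gradient evaluation per round,
or against an adaptive environment. Our lower bound also uses the symmetry of the distance, so it
does not cover the time-varying directed networks of~\cite{LNR}.

\end{document}
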